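# Group Mutual Exclusion in Constant Time and Sublinear Space Using Fetch-and-Add

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a Group Mutual Exclusion (GME) algorithm that makes $O(1)$ Remote Memory References (RMRs) per request, in the worst case, in the Cache-Coherent (CC) model. It satisfies *Mutual Exclusion, Starvation Freedom, Bounded Exit, Concurrent Entry* and *First Come First Served*, as well as *Strong Concurrent Entry* and *First In First Enabled*. For $N$ processes and $M$ sessions, it uses read, write and fetch-and-add on words of $O(\log N+\log M)$ bits. This answers a question posed by Bhatt and Huang in 2010. More generally, for every $1\le k\le\lceil\log N\rceil$ the algorithm makes $O(k)$ RMRs using a constant number of such words and $O(kN^{1/k})$ single bits. We prove a matching lower bound for deterministic algorithms with arbitrary single-variable instructions. With at least two sessions and $S\ge C\log N$ shared variables, where $C$ is a constant, the RMR complexity of first-come-first-served GME is therefore $\Theta(1+\log N/\log(S/\log N))$.

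## 1 Introduction

In the *Group Mutual Exclusion* problem of Joung [13], processes share a resource that can be used in several modes, called *sessions*. Any number of them may use it together, provided that they use it in the same mode.

A process that needs the resource leaves its *Remainder Section* with a session in $\{1,\dots,M\}$. It then runs an *Entry Section*, the *Critical Section* (CS) and an *Exit Section*. We call one such pass a *request*. A request is *active* from its first step to its last, and two requests *conflict* if their sessions differ. The basic requirements are the following.

- **P1 Mutual Exclusion:** Conflicting requests are never in the CS together.
- **P2 Starvation Freedom:** If every stay in the CS is finite, every request reaches the CS.
- **P3 Bounded Exit:** The exit section takes a bounded number of steps.
- **P4 Concurrent Entry:** During any period in which no conflicting request is active, a request in the entry section needs only a bounded number of its own steps to reach the CS.

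Fairness is expressed through the *doorway* [14], an initial part of the entry section that takes a bounded number of steps. Request $p$ *doorway precedes* request $p'$ if the doorway of $p$ ends before $p'$ begins. The first property below is due to Hadzilacos [10], and the other two to Jayanti, Petrovic and Tan [12].

- **P5 First Come First Served (FCFS):** If $p$ doorway precedes a conflicting request $p'$, then $p'$ does not enter the CS before $p$.
- **P6 Strong Concurrent Entry:** If $p$ has finished its doorway and doorway precedes every active conflicting request, then $p$ enters the CS within a bounded number of its own steps.
- **P7 First In First Enabled (FIFE):** If $p$ doorway precedes a request $p'$ of the same session and $p'$ enters the CS first, then $p$ enters within a bounded number of its own further steps.

### 1.1 Model

There are $N\ge 2$ deterministic, asynchronous processes. A process with an active request eventually takes its next step. A step is a local computation or an atomic operation on one shared variable. Our algorithm uses read, write and *fetch-and-add*: $\mathrm{FAA}(V,x)$ adds $x$ to $V$ and returns the old value. On a word of $w$ bits the addition is modulo $2^w$. Logarithms are in base 2.

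We use the CC model as in [11]. Reading a variable places a copy in the reader's cache, where it stays until it is invalidated. A read of a valid copy is free, and any other read is an RMR. Every operation other than a read is an RMR and invalidates all copies of its variable, even if the value does not change. *Time* is the worst-case number of RMRs per request. *Space* refers to shared variables only.

### 1.2 Our Contribution and Related Work

Our starting point is the paper of He, Gopalakrishnan and Gafni [11]. They showed that the algorithms of [10, 12] need $\Omega(N^2)$ RMRs. They then obtained P1 through P5 in linear time and space from bounded read/write registers, by generalizing the Bakery Algorithm. We ask how little time and space these properties require when the choice of instructions is not the obstacle.

Two lower bounds limit the possibilities. In the distributed shared memory model, GME needs $\Omega(N)$ RMRs [6]. In the CC model, even ordinary mutual exclusion needs $\Omega(\log N)$ RMRs from reads, writes, compare-and-swap (CAS) and LL/SC [3]. Bhatt and Huang [4] met the second bound with LL/SC. They asked whether fetch-and-add allows constant time in the CC model.

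Aravind and Hesselink [2] gave what they describe as a partial answer. Gokhale and Mittal [9] achieved constant time in the absence of conflicts, with a linear worst case. Maor and Taubenfeld [15] achieved constant time in both memory models, with weakened forms of P3 and P4. To our knowledge, the best previous bound for P1 through P4 was $O(\log N)$.

**Table 1.** Worst-case time of GME algorithms in the CC model

| Algorithm | Instructions besides read and write | RMR | P3? | P4? | P5? |
|---|---|---|---|---|---|
| He et al. [11] | none | $O(N)$ | Yes | Yes | Yes |
| Bhatt and Huang [4] | LL/SC | $O(\log N)$ | Yes | Yes | Yes |
| Gokhale and Mittal [9] | CAS, FAA | $O(N)$ | Yes | Yes | No |
| Maor and Taubenfeld [15] | CAS, fetch-and-store | $O(1)$ | Weakened | Weakened | Yes |
| This work | FAA | $O(1)$ | Yes | Yes | Yes |

Section 3 answers the question of Bhatt and Huang with an algorithm that has all seven properties and uses bounded registers. For any fixed $\varepsilon>0$, it runs in constant time with $O(N^\varepsilon+\log M)$ shared bits in total. Section 4 shows that its tradeoff between time and the number of shared variables is optimal, up to a constant factor in time.

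We borrow several ingredients:

- Testing whether numbers are all equal from their count, sum and sum of squares is known from data streams [8].
- Waiting on a cell selected by a ticket comes from Anderson's lock [1].
- Waiting for a counted set of processes to leave is common in reader-writer locks [5].
- From [11] we take the observation that, of two conflicting requests, at least one conflicts with any given third request. Both of our main arguments rest on it.
- The counting lemma in our lower bound is of a kind known from the study of subsequences of words [7].

## 2 Generalizing the Ticket Algorithm

We begin with a simple algorithm that shows where the difficulty lies. Let
$$\mu(s)=(1,s,s^2),\qquad \varphi_s(n,a,b)=b-2sa+s^2n .$$
For any sessions $\sigma_1,\dots,\sigma_n$,
$$\varphi_s\Big(\sum_i\mu(\sigma_i)\Big)=\sum_i(\sigma_i-s)^2. \tag{1}$$
This is zero exactly when every $\sigma_i$ equals $s$.

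Keep two shared triples, *In* and *Done*. A request with session $s$ takes the ticket $I=\mathrm{FAA}(\mathit{In},\mu(s))$ and waits until $\varphi_s(I-\mathit{Done})=0$. On exit it adds $\mu(s)$ to *Done*. By (1), it waits just for the conflicting requests with earlier tickets. However, every exit invalidates its copy of *Done*, so it can make linearly many RMRs.

A queue lock avoids this cost by having each request wake its successor. For GME this meets two obstacles.

First, the successor may be suspended just after taking its ticket. Property P4 still requires the requests of the same session behind it to be let in. They need a common place to wait, and must agree on that place without depending on one another.

Second, a wake-up write that nobody waits for can be delayed indefinitely. When locations are reused, many such writes can accumulate and then strike a single waiting process.

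## 3 The Moment Bakery Algorithm

The *Moment Bakery* (MB) Algorithm is shown in Figures 1 to 3. We present it with unbounded integers and arrays, and bound them at the end of the section. Fix $1\le k\le\lceil\log N\rceil$, and let $B\ge2$ be the least power of two with $B^k\ge 4N$. Write $v_\ell=\lfloor v/B^\ell\rfloor$.

**Figure 1.** Header for the MB Algorithm

```
Gate             : tuple (n, a, b, q, e), initially all 0
Next, Left, Over : integers, initially 0
Drained          : boolean, initially false
Last             : triple of integers, initially (0, 0, 0)
Count[0..1]      : integers, initially 0              (index taken mod 2)
Out[0..1]        : tuples (c, d, o), initially all 0  (index taken mod 2)
Owed[j]          : 0 or a session, initially 0        (j an integer)
Bell[j], Pass[j] : booleans, initially false          (j an integer)
Turn, Open       : boards

A board X is an array X[0..k-1][0..B-1] of integers.
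Initially X[l][0] = 0, and X[l][i] = i - B for i > 0.

All other variables are private. s is the session of the request.
clear(x) means:  x.q = 0  and  x.b - 2s(x.a) + s²(x.n) = 0
```

**Figure 2.** The MB Algorithm

```
 1  g := FAA(Gate, (1, s, s², 0, 0))
 2  if clear(g) then                                   // fast request
 3      NUMBER()
 4      detained := not clear(LEAVE(0));  t := g.e
 5  else                                               // slow request
 6      LEAVE(1);  detained := true
 7      t := FAA(Next, 1)
 8      AWAIT(Turn, t)
 9      m := FAA(Gate, (0, 0, 0, 0, 1)).n
10      if FAA(Left, m) + m ≠ 0 then
11          wait until Drained;  Drained := false
12      NUMBER()
13      x := FAA(Gate, (0, 0, 0, -1, 0))
14      if x.n = 0 and x.q = 1 then Over := t + 1
15      POST(Turn, t + 1)
16  if detained then wait until Over > t

17  AWAIT(Open, r - 1)
18  if FAA(Out[r-1], (1, h, 0)).o = h then Pass[r] := true
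19  else Owed[r] := prev
20       wait until Bell[r] or Pass[r]
21  FAA(Out[r-1], (-1, -h, 0))
22  for j := r-2, r-1: if Owed[j] ∉ {0, s} then wait until Bell[j]
23  Owed[r-3] := 0;  Bell[r-3] := false;  Pass[r-3] := false
24  POST(Open, r)

25  CRITICAL SECTION

26  x := FAA(Out[r], (0, 0, 1))
27  if x.c > 0 and x.d = (x.c)(x.o + 1) then Bell[r+1] := true
```

**Figure 3.** Methods for the MB Algorithm

```
LEAVE(δ):
28  x := FAA(Gate, (-1, -s, -s², δ, 0))
29  if x.e ≠ g.e then
30      if FAA(Left, -1) = 1 then Drained := true
31  return x

NUMBER():                                     // sets r, prev and h
32  (r, cur, prev) := Last
33  if cur ≠ s then { r := r + 1;  prev := cur;  Last := (r, s, prev) }
34  h := Count[r-1]
35  FAA(Count[r], 1)

POST(X, v):
36  for l := k-1 down to 0:  X[l][v_l mod B] := v_l

AWAIT(X, v):
37  for l := k-1 down to 0:  wait until X[l][v_l mod B] = v_l
```

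A request is *fast* if the test in line 2 succeeds, and *slow* otherwise. The doorway ends with line 4 for a fast request and with line 7 for a slow one.

**Forming groups (lines 1–16).** The first stage divides the requests into groups $1,2,\dots$. Each group has one session, and consecutive groups conflict. A request learns its group number $r$ from NUMBER, which conflicting requests must not run together. A request that finds no conflict and no queue in *Gate* runs NUMBER at once. The others queue up and run it one at a time.

A slow request may have to wait for a suspended request of its own session, which seems to violate P4. The remedy is to *keep a conflict alive for as long as such waiting can occur*. Call a period of slow activity a *jam*. Every jam is started by two conflicting requests, and line 16 holds both in the entry section until the jam is over. Any request delayed by the jam conflicts with one of the two. They also hold back all later arrivals, which forces the jam to end.

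**Admitting groups (lines 17–27).** The members of group $r$ first wait on the board *Open* until group $r-1$ has been admitted. A board lets a process follow a counter one digit at a time, at a cost of $O(1)$ RMRs per digit.

Each member then registers, in *Out*$[r-1]$, the exit count $h$ at which group $r-1$ will be finished. If anyone has registered in time, the last member of group $r-1$ to exit sees this and sets *Bell*$[r]$. A member of group $r$ that finds group $r-1$ already finished sets *Pass*$[r]$ instead. This releases the other members, as FIFE demands.

Because of *Pass*$[r]$, group $r$ may come and go while the write to *Bell*$[r]$ is still pending. Group $r+1$ cannot always wait for that write, since it may have the same session as the writer. But groups $r+1$ and $r+2$ conflict with each other, so one of them conflicts with the writer. That group waits in line 22. Group $r+3$ can then reset the bell safely.

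**Bounding the registers.** Let $K=2B^k$, so that $8N\le K=O(N^2)$. The *bounded MB Algorithm* differs from the figures in four ways.

1. The quantities $e$, $o$, $t$, $r$, $h$, *Next*, *Left*, *Over* and *Count* are kept modulo $K$, and equality tests on them are modulo $K$. The field $d$ holds the exact sum of the registered residues $h\in\{0,\dots,K-1\}$. Line 27 compares $x.d$ with $x.c\cdot((x.o+1)\bmod K)$.
2. The condition in line 16 becomes $1\le(\mathit{Over}-t)\bmod K\le K/2$.
3. *Owed*, *Bell* and *Pass* are indexed modulo 8.
4. A board value $y$ is replaced by the bit $\lfloor y/B\rfloor\bmod 2$, both in the cells and in the tests.

Appendices I and II prove the following theorem.

**Theorem 1.** *For $N\ge2$ processes, $M$ sessions and $1\le k\le\lceil\log N\rceil$, the bounded MB Algorithm satisfies P1 through P7 using read, write and fetch-and-add. Every request makes $O(k)$ RMRs in the CC model. The doorway and the exit section take $O(1)$ steps, and the step bounds in P4, P6 and P7 are $O(k)$. The shared memory consists of 17 words of $O(\log N+\log M)$ bits and $O(kN^{1/k})$ one-bit read/write registers.*

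## 4 A Matching Lower Bound

Almost all of the shared variables of the MB Algorithm are places to wait. These cannot be avoided. If there are too few, some waiting process is disturbed many times before its turn comes.

**Theorem 2.** *Suppose a deterministic algorithm for $N$ processes and $M\ge2$ sessions satisfies P1, P2 and P5. Suppose it uses $S$ shared variables, of any size and with any single-variable atomic operations, and makes at most $T$ RMRs per request in the CC model. Then*
$$\binom{S+T}{T}\ge N .$$

**Corollary 1.** *There is a constant $C$ such that, for $M\ge 2$ and $S\ge C\log N$, the optimal RMR complexity in the CC model of deterministic algorithms satisfying P1 through P5 with at most $S$ shared variables is*
$$\Theta\Big(1+\frac{\log N}{\log(S/\log N)}\Big).$$
*The upper bound uses read, write and fetch-and-add on $O(\log N+\log M)$-bit words and also provides P6 and P7. The lower bound allows arbitrary single-variable operations.*

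The proofs are in Appendix III.

Our word *Gate* holds a sum of squares of sessions, so it must be a constant factor wider than a session name. We do not know whether constant time is possible when a session name fills a whole word, or with fetch-and-store and CAS in place of fetch-and-add. The question in [11] about constant-size registers concerns reads and writes alone, and we do not address it.

## Appendix I: Proof of Correctness of the Moment Bakery Algorithm

Fix an execution of the algorithm of Figures 1 to 3, with unbounded integers.

A request *arrives* at line 1, *departs* at line 28, and is *inside* between these steps. A slow request is *served* at line 13. It is *unserved* from its arrival until then, and *queued* from its departure until then. Its *ticket* is the value obtained in line 7.

In *Gate*, the triple $(n,a,b)$ is the sum of $\mu$ over the sessions of the requests inside. The field $q$ counts the queued requests, and $e$ counts the executions of line 9. By (1):

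> **(G)** A value of *Gate* is clear for $p$ exactly when no request is queued and no request conflicting with $p$ is inside.

We regard the initial state of a board as the result of a completed POST of 0. Inspecting level 0 gives:

> **(W)** An AWAIT of $v$ returns only after the last step of some POST of $v$ on the same board.

**Lemma 1.** *Slow requests execute lines 9–15 one at a time, in ticket order, and each eventually completes them. When a slow request reaches line 12, every request that was inside at its line 9 has departed. At all times $|\mathit{Left}|\le N$.*

*Proof.* The ordering follows from (W). For the rest we use induction on the ticket, with this invariant: when line 9 is executed, $\mathit{Left}=0$, *Drained* is false, and every request that was inside at an earlier execution of line 9 has completed its shared steps in LEAVE.

Let $p$ execute line 9 with $m$ requests inside. Until the next execution of line 9, only these $m$ requests can execute line 30. Each of them eventually does, since a request never waits while inside. So *Left* receives $m$ decrements and one addition of $m$, and it is not positive before that addition.

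If the addition comes last, no decrement returns 1, and $p$ skips line 11. Otherwise $p$ executes line 11, and exactly the last decrement returns 1. The request that made it sets *Drained*, and $p$ resets it. In both cases $p$ reaches line 12 after all $m$ departures, and the invariant is restored. Lines 12–15 contain no wait. ∎

**Lemma 2.** *(a) Calls of NUMBER by conflicting requests do not overlap. (b) If $p$ doorway precedes $p'$, whatever their sessions, the call of $p$ ends before the call of $p'$ begins.*

*Proof.* (a) A fast request makes its call while inside. By (G), two conflicting fast requests are never inside together. Calls by two slow requests are disjoint by Lemma 1.

Let $z$ be fast and $p$ slow. By (G), $p$ is not queued when $z$ arrives. If $p$ has been served by then, its call is over. Otherwise $z$ arrives before $p$ executes line 9, so $z$ departs before $p$ reaches line 12.

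(b) This is immediate if $p$ is fast or is served before $p'$ arrives. Otherwise $p$ is queued and holds its ticket when $p'$ arrives. Then $p'$ is slow and gets a larger ticket. ∎

Order the calls of NUMBER by their first steps, and cut this sequence into maximal blocks of equal session. The requests of the $r$-th block form *group* $G_r$, with session $s_r$. Put $G_0=\emptyset$ and $s_0=0$. By Lemma 2(a), all calls of a group end before any call of a later group begins. In particular, every group that has a successor is finite.

A group is *finished* when all its members have executed line 26. The group $G_0$ is finished initially. By convention, a group that does not exist in the execution never finishes.

**Lemma 3.** *Each member of $G_r$ obtains from NUMBER the number $r$, the value $\mathit{prev}=s_{r-1}$, and the value $h=h_r$, where $h_r=|G_{r-1}|+|G_{r-3}|+\cdots$.*

*Proof.* By induction, the first two components of *Last* are $(r-1,s_{r-1})$ when the first call of $G_r$ begins. Each member of $G_r$ reads either that triple or $(r,s_r,s_{r-1})$. In the first case it writes the second triple. While these calls run, *Count*$[r-1]$ does not change and equals $h_r$. ∎

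Call $r$ *due* if some member of $G_r$ executes line 18 before $G_{r-1}$ is finished. In that case, the last member of $G_{r-1}$ to execute line 26 is the *ringer* of $r$.

**Lemma 4.** *For every group $G_r$ with $r\ge1$:*

*(a) No member of $G_r$ reaches line 21 before all earlier groups are finished.*

*(b) When a member of $G_r$ executes line 18, $h_r-o$ is the number of members of $G_{r-1}$ that have not executed line 26.*

*(c) A member of $G_{r-1}$ passes the test in line 27 exactly when $r$ is due and that member is its ringer.*

*Proof.* We prove (a) and (c) by induction on $r$. By (W) and the induction hypothesis, the groups up to $G_{r-2}$ are finished before any member of $G_r$ executes line 18, and before any member of $G_{r-1}$ executes line 26. By then these groups have undone, in line 21, all their additions from line 18.

Let $\tau$ be the first time at which a member of $G_r$ reaches line 21, or infinity if there is none. Before $\tau$, the value $r$ is not posted on *Open*. Applying (W) to $G_{r+1},G_{r+2},\dots$ in turn, no member of a later group passes line 17 before $\tau$.

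Hence, from the time the groups up to $G_{r-2}$ are finished until $\tau$,
$$\mathit{Out}[r-1]=(c,\;c\,h_r,\;h_r-f). \tag{2}$$
Here $c$ counts the members of $G_r$ that have executed line 18, and $f$ counts the members of $G_{r-1}$ that have not executed line 26.

So before $\tau$, line 18 obtains a value that passes its test exactly when $f=0$. Line 26 obtains a value that passes the test in line 27 exactly when $c>0$ and $f=1$. One of these tests must succeed before any member of $G_r$ reaches line 21. This proves (a). It also shows that (2) applies to every execution of line 26 by $G_{r-1}$, which proves (c).

Finally, (a) for the later groups shows that none of their members executes line 26 while a member of $G_r$ is at line 18. This gives (b). ∎

If the execution has a last group, its members find $c=0$ in line 26 and set no bell.

**Lemma 5.** *Consider the variables Owed$[j]$, Bell$[j]$ and Pass$[j]$.*

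*(a) Their resets in line 23 occur after $G_{j+2}$ is finished and before $G_{j+3}$ is finished.*

*(b) From the time $G_j$ is finished until $G_{j+2}$ is finished, Owed$[j]$ equals $s_{j-1}$ if $j$ is due, and 0 otherwise.*

*(c) All accesses to them outside line 23 occur after the groups up to $G_{j-2}$ are finished and before $G_{j+2}$ is finished.*

*For $j\le0$ the three variables always hold their initial values.*

*Proof.* The resets are made by $G_{j+3}$, so (a) follows from Lemma 4(a). By Lemma 4(b), a member of $G_j$ executes line 19 exactly when it executes line 18 before $G_{j-1}$ is finished. This gives (b).

Apart from the ringer's write, the accesses in (c) are made in lines 18–22 by members of $G_j$, $G_{j+1}$ and $G_{j+2}$. For these, (c) follows from (W) and Lemma 4(a).

The ringer writes after $G_{j-1}$ is finished. Suppose $G_{j+2}$ exists. Since $s_{j+1}\ne s_{j+2}$, one of $G_{j+1}$ and $G_{j+2}$ has a session different from $s_{j-1}$. By (b), its members wait in line 22 until the ringer has set *Bell*$[j]$. So this write also precedes the time at which $G_{j+2}$ is finished.

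The last statement holds because lines 18, 19 and 27 write only to positive indices. ∎

A *jam* is a maximal period during which some slow request is unserved. It begins with an arrival, and can end only with an execution of line 13.

A request is *detained* if it sets its variable *detained* to true. We say that a slow request is detained *in* the jam containing its arrival.

A detained fast request departs during a jam. Indeed, by (G), some request is queued or some conflicting request is inside at its departure. In the second case that request arrived later, and is therefore slow. We say that the fast request is detained *in* the jam containing its departure.

In both cases, the jam begins before the request completes its doorway.

**Lemma 6.** *(a) The test in line 14 succeeds exactly when the preceding line 13 ended a jam. Nobody is inside when a jam ends.*

*Say that the jam is released when the resulting write to Over takes place.*

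*(b) Jams are released in order, and Over is the total number of slow requests in released jams. For a request detained in a jam $J$, the condition $\mathit{Over}>t$ holds exactly when $J$ has been released.*

*Proof.* (a) Let $p$ execute line 13. By Lemma 1, any request then inside arrived after line 9 of $p$, while $p$ was queued. It is therefore slow and unserved. So the unserved requests are exactly those inside or queued, and $p$ is the only one exactly when $n=0$ and $q=1$.

(b) Let $A$ be the number of slow requests in the jams before $J$. Let $A'$ be this number with $J$ included, taking $A'=\infty$ if $J$ never ends. The slow requests of $J$ have the tickets $t$ with $A\le t<A'$. The request that ends $J$ has ticket $A'-1$ and writes $A'$. By Lemma 1 these writes occur in the order of the jams.

It remains to show that $A\le t<A'$ for a fast request $z$ detained in $J$. Nobody is queued when $z$ arrives, so $t=g.e$ is the number of requests served by then. By (a), $z$ arrives after the previous jam has ended, so $t\ge A$. It arrives before $J$ ends, so $t<A'$. ∎

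**Lemma 7.** *Every jam $J$ has two conflicting requests $z$ and $y$, its founders, that are inside just after $J$ begins, with $z$ in an earlier group than $y$. Before $J$ is released, no founder and no request arriving after $J$ begins enters the CS. The jam has at most $N$ slow requests and is eventually released.*

*Proof.* Let $y$ be the slow request whose arrival begins $J$. No other request is then unserved. By (G), a request $z$ conflicting with $y$ is inside, and $z$ is fast.

By Lemma 1, $z$ departs before $y$ calls NUMBER. So $z$ is in an earlier group than $y$. Also, $y$ is inside or queued when $z$ departs, so $z$ is detained in $J$. By Lemma 6, neither founder enters the CS before $J$ is released.

Let $p$ arrive after $y$. If $p$ is in a later group than $z$, then by Lemma 4(a) it cannot enter before $z$ does. Otherwise $p$ is in an earlier group than $y$, so it arrives while $y$ is unserved.

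Suppose such a $p$ were fast. By (G) it would have the session of $y$, and so would conflict with $z$. By (G) again, it would arrive after $z$ departs. This would place it in a later group than $z$, a contradiction. So $p$ is slow, and is itself detained in $J$.

The slow requests of $J$ therefore remain active while $J$ lasts, and there are at most $N$ of them. By Lemma 1 all are served, and the last one releases $J$. ∎

**Lemma 8.** *On either board, consider an AWAIT of $v$ that is waiting at level $\ell$. The cell it reads holds $v_\ell-B$ or $v_\ell$. Every write to that cell during this wait writes $v_\ell$. The cell holds $v_\ell$ if some POST of $v$ has ended.*

*Proof.* We first check three facts for each board.

1. When a POST of $u\ge1$ begins, some POST of $u-1$ has ended, and none is in progress or begins later.
2. No POST of $v+2$ begins before an AWAIT of $v$ ends.
3. When an AWAIT of $v$ begins, a POST of some $u\ge v-N$ has ended.

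For *Turn*, facts 1 and 2 follow from Lemma 1. For *Open*, they follow from Lemma 4(a), since the members of $G_r$ await $r-1$ and post $r$.

Fact 3 holds with $u=0$ if $v\le N$. Otherwise, for *Turn*, consider the requests with tickets $v-N,\dots,v$. For *Open*, consider the caller and one member of each of $G_{v-N+1},\dots,G_v$. In either case these $N+1$ requests have all arrived. So one of them is no longer active, and it has made the required POST.

Now let $u$ be the largest value whose POST has begun when the wait at level $\ell$ starts. We claim that $u_\ell>v_\ell-B$.

For $\ell=k-1$, fact 3 and $N\le B^k/4$ give $u_\ell\ge v_\ell-\lceil B/4\rceil>v_\ell-B$. For $\ell<k-1$, the caller has seen $v_{\ell+1}$ at level $\ell+1$. Hence $u_{\ell+1}\ge v_{\ell+1}$, and $u_\ell\ge Bv_{\ell+1}>v_\ell-B$.

Regard the initial values $1-B,\dots,0$ as having been written. By fact 1, values are written at level $\ell$ in nondecreasing order and without gaps. When the wait starts, all values from $1-B$ to $\max(0,u_\ell-1)$ have been written. So the cell holds at least $v_\ell-B$.

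By facts 1 and 2, no value above $v_\ell+1$ is written before the wait ends, and values written during the wait are at least $u_\ell$. The only value in $(v_\ell-B,\,v_\ell+1]$ congruent to $v_\ell$ modulo $B$ is $v_\ell$ itself. The three statements follow. ∎

By a *wait* we mean one execution of a wait-until statement, including a single level of AWAIT. A request executes $O(k)$ waits and $O(k)$ other steps.

**Lemma 9.** *Let $p$ be at a wait.*

*(a) If its condition is true, it stays true until $p$ leaves the wait.*

*(b) If its condition is false, there is an active request that conflicts with $p$ and that $p$ does not doorway precede. In lines 17, 20 and 22, this request can be taken from an earlier group than $p$.*

*Proof.* Part (a) follows from Lemma 8 for lines 8 and 17, from Lemma 6(b) for line 16, and from Lemma 5(a) for lines 20 and 22. In line 11, only $p$ can reset *Drained*.

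For (b), first let $p$ be at line 8, 11 or 16. Then $p$ is detained in a jam that has not been released. By Lemma 7 both founders are active. They arrived before $p$ completed its doorway. They conflict with each other, so one of them conflicts with $p$.

For the other lines, let $p\in G_r$. By Lemma 2(b), $p$ doorway precedes no member of an earlier group. So it suffices to find an active conflicting member of an earlier group.

- *Line 17.* By Lemma 8, no POST of $r-1$ has ended. So $r\ge2$, and every member of $G_{r-1}$ is active.
- *Line 20.* Here $r$ is due. Either $G_{r-1}$ is not finished, or the ringer of $r$ has yet to set *Bell*$[r]$. In both cases a member of $G_{r-1}$ is active.
- *Line 22.* By Lemma 5(b), $j$ is due and $s_{j-1}\ne s_r$. The ringer of $j$ belongs to $G_{j-1}$ and has yet to set *Bell*$[j]$. ∎

**Theorem 3.** *The MB Algorithm satisfies Mutual Exclusion, FCFS and Bounded Exit.*

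*Proof.* Conflicting requests belong to different groups, so Lemma 4(a) gives Mutual Exclusion. If $p$ doorway precedes a conflicting $p'$, Lemma 2(b) puts $p$ in an earlier group, and Lemma 4(a) gives FCFS. The doorway contains no loop or wait. The exit section has at most two shared steps. ∎

**Theorem 4.** *The MB Algorithm satisfies Starvation Freedom.*

*Proof.* By Lemmas 1, 6 and 7, every request reaches line 17. Let $p\in G_r$, and assume inductively that all members of earlier groups reach the CS. There are finitely many of them, so eventually none is active. From then on, by Lemma 9(b), every wait of $p$ has a true condition. ∎

**Theorem 5.** *The MB Algorithm satisfies Concurrent Entry and Strong Concurrent Entry, with a bound of $O(k)$ steps.*

*Proof.* Once the hypothesis of P6 holds for $p$, it continues to hold, because $p$ doorway precedes all later arrivals. Under that hypothesis, or while no conflicting request is active, Lemma 9(b) shows that every wait of $p$ has a true condition. Each wait then takes $O(1)$ steps. ∎

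**Theorem 6.** *The MB Algorithm satisfies FIFE, with a bound of $O(k)$ steps.*

*Proof.* Suppose $p$ doorway precedes $p'$, and $p'$ enters the CS while $p$ is in its entry section. By Lemmas 2(b) and 4(a), they belong to the same group $G_r$. We check that from now on every wait of $p$ has a true condition.

If $p$ is detained in a jam, then $p'$ arrived after that jam began. By Lemma 7 the jam has been released. So $p$ has no wait left in lines 8 and 11, and its condition in line 16 is true.

Since $p'$ passed line 17, a POST of $r-1$ has ended. By Lemma 8 the conditions of $p$ in line 17 are true.

Since $p'$ reached line 21, *Bell*$[r]$ or *Pass*$[r]$ is set. In line 22, Lemma 5(b) shows that $p$ reads the same values of *Owed* as $p'$ did. So $p$ waits only for bells that $p'$ has seen set. By Lemma 5(a), none of these bits is reset before $p$ leaves the CS. ∎

**Theorem 7.** *Every request makes $O(k)$ RMRs in the CC model.*

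*Proof.* It suffices to show that each wait costs $O(1)$ RMRs.

In lines 8, 11, 17, 20 and 22, every write during the wait to a variable being read makes the condition true. This follows from Lemmas 8, 1 and 5(a). So after the first read of each variable, the next RMR ends the wait.

Suppose $p$ starts to wait in line 16, detained in $J$. All jams before $J$ have ended. By Lemma 1, all of them except possibly the last have been released. So *Over* is written at most once more before the write that releases $J$, and the wait costs at most three RMRs. ∎

## Appendix II: Bounding the Registers

**Lemma 10.** *While a detained request $p$ is at line 16, $-N\le \mathit{Over}-t\le 3N$.*

*Proof.* The tickets $\mathit{Over},\dots,\mathit{Next}-1$ belong to requests detained in unreleased jams. These requests are all active, so $\mathit{Next}-\mathit{Over}\le N$. Since $t\le\mathit{Next}$, the lower bound follows.

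Let $p$ be detained in $J$, and let $A\le t$ be as in the proof of Lemma 6. Then $\mathit{Over}-t\le\mathit{Next}-A$. So it suffices to count the slow requests that have arrived in $J$ and later jams.

The jam $J$ and the next jam $J'$, if there is one, contribute at most $2N$. The call of NUMBER by $p$ ends before $J$ ends. By Lemma 6(a), both founders of $J'$ arrive after that. So the founder $y$ of $J'$ is in a later group than $p$.

Every slow request of a jam after $J'$ calls NUMBER after $y$, and is therefore also in a later group than $p$. None of these requests can enter the CS while $p$ is at line 16. So at most $N$ of them have arrived. ∎

**Theorem 8.** *Under any schedule, the bounded MB Algorithm takes the same branches as the unbounded one, and makes $O(k)$ RMRs per request.*

*Proof.* Run the two versions side by side and use induction on the number of steps. Additions commute with reduction modulo $K$. The residue $v\bmod K$ determines $v\bmod 8$, each digit $v_\ell\bmod B$ for $\ell<k$, and each bit $v_{\ell+1}\bmod2$ for $\ell<k$. So corresponding steps access corresponding variables and store corresponding values. It remains to check the merged array entries and the tests.

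By Lemma 5, every access to index $j$ of *Owed*, *Bell* and *Pass* occurs before $G_{j+3}$ is finished. If that group finishes, the last access to each of the three variables is a reset. Every access to index $j+8$ occurs after $G_{j+6}$ is finished. So sharing storage changes no value read, and adds no invalidation during a wait.

The tests agree for the following reasons. Recall that $K\ge8N$.

- *Lines 10 and 30.* We have $|\mathit{Left}|\le N$ by Lemma 1.
- *Line 29.* We have $x.e-g.e\in\{0,1\}$ by Lemma 1.
- *Line 16.* By Lemma 10, $\mathit{Over}-t$ is positive exactly when its residue lies in $\{1,\dots,K/2\}$.
- *Line 18.* By Lemma 4(b), $h-o$ is the size of a set of active requests, so $0\le h-o\le N$.
- *Line 27.* If $x.c>0$ for a member of $G_r$, then by (2) all registered values equal $h_{r+1}$, and $0\le h_{r+1}-(x.o+1)<N$. So both versions test whether $h_{r+1}=x.o+1$.
- *Line 37.* By Lemma 8, the cell holds $v_\ell-B$ or $v_\ell$. These values are represented by different bits.

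The RMR bound now follows as in Theorem 7. ∎

*Proof of Theorem 1.* Theorems 3 to 8 give the seven properties and the time bounds. It remains to count the space.

In *Gate*, the fields $n,a,b,q$ are nonnegative and at most $N$, $NM$, $NM^2$ and $N$ respectively. In *Out*, the fields $c,d$ are nonnegative and at most $N$ and $NK$. Give each field enough bits for its range. Put the one cyclic field of each tuple, $e$ or $o$, in the most significant position.

Each tuple addition is then a single integer fetch-and-add. Since $K$ is a power of two, any surplus high bits of the word can be ignored. As $K=O(N^2)$, every word needs $O(\log N+\log M)$ bits.

The words are *Gate*, *Next*, *Left*, *Over*, *Last*, two entries each of *Count* and *Out*, and eight entries of *Owed*. That is 17 in all. The remaining variables are $2kB+17$ single bits, and $B\le 2(4N)^{1/k}$. ∎

## Appendix III: Proof of the Lower Bound

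Let $W_1,\dots,W_L$ be subsets of a set of $S$ letters. A *jump* from a position $i\in\{0,\dots,L\}$ along a letter $w$ leads to the least $i'>i$ with $w\in W_{i'}$, if there is one.

**Lemma 11.** *If every position can be reached from 0 in at most $T$ jumps, then $L+1\le\binom{S+T}{T}$.*

*Proof.* We use induction on $S+T$. The case $L=0$ is trivial. Otherwise $S,T\ge1$. Let $c$ be the largest position reachable from 0 in one jump, say along $w$.

The sets $W_1,\dots,W_{c-1}$ avoid $w$, and their positions are reachable in at most $T$ jumps. So $c\le\binom{S-1+T}{T}$.

A path to a position beyond $c$ contains a jump from some $i\le c$ to some $i'>c$. By the choice of $c$, this is not its first jump. The jump from $c$ along the same letter also leads to $i'$. So every position beyond $c$ is reachable from $c$ in at most $T-1$ jumps, and $L-c+1\le\binom{S+T-1}{T-1}$.

Adding the two bounds proves the lemma. ∎

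*Proof of Theorem 2.* Each process $P_i$ makes one request, with session $1+(i\bmod 2)$. Let $P_1,\dots,P_N$ complete their doorways one after another. By P1 and P5, $P_{i+1}$ cannot enter the CS until $P_i$ has left it.

We extend the execution by phases $0,\dots,N-1$. To define phase $i$, consider the following infinite continuation. Process $P_i$ leaves the CS if $i\ge1$. The active processes are scheduled in round-robin order, and $P_{i+1}$ is kept in the CS once it gets there.

By P2, $P_{i+1}$ does get there. The continuation contains at most $NT$ RMRs. Let phase $i$ be a finite prefix that contains all of them and the entry of $P_{i+1}$. Call the discarded remainder the *quiet tail* of phase $i$. In the quiet tail, every process still in its entry section takes infinitely many steps and makes no RMR.

For $i\ge1$, let $W_i$ be the set of variables that receive an operation other than a read in phase $i$.

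Fix $1\le j\le N-1$, let $P=P_{j+1}$, and let $1\le i\le j$. Until its first RMR in phase $i$, process $P$ reads only values that were in its cache at the end of phase $i-1$. So up to that point it takes the same steps as in the quiet tail of phase $i-1$. This has two consequences.

First, $P$ makes an RMR in phase $j$. Otherwise it would enter the CS in the quiet tail of phase $j-1$, where $P_j$ occupies it.

Second, suppose $P$ makes an RMR in phase $i$. Its first such operation is free in the quiet tail of phase $i-1$. So it is a read of a variable $w$ whose copy was valid at the end of phase $i-1$, and therefore $w\in W_i$.

Let $i'<i$ be the last earlier phase in which $P$ made an RMR, or 0 if there is none. The copy of $w$ was loaded by the end of phase $i'$, so $w$ belongs to none of $W_{i'+1},\dots,W_{i-1}$. Thus the jump from $i'$ along $w$ leads to $i$.

The phases among $1,\dots,j$ in which $P$ makes an RMR therefore form a path of at most $T$ jumps from 0 to $j$. Lemma 11 with $L=N-1$ completes the proof. ∎

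*Proof of Corollary 1.* Put $\lambda=\log N$ and $\rho=S/\lambda$, and take $C\ge4$.

For the upper bound, let $k=\lceil 2\lambda/\log\rho\rceil$. Then $k\le\lceil\lambda\rceil$ and $N^{1/k}\le\sqrt\rho$. Theorem 1 gives $O(k)$ RMRs with $O(\lambda\sqrt\rho)$ variables. This is at most $\lambda\rho=S$ when $C$ is large enough.

For the lower bound, Theorem 2 gives $T\ge1$. If $T\ge\lambda$, there is nothing more to prove. Otherwise $T\le S$, and
$$2^\lambda\le\binom{S+T}{T}\le\Big(\frac{2\mathrm{e}S}{T}\Big)^{T}.$$
With $x=\lambda/T$, this says $2^x\le 2\mathrm{e}\rho x$. Hence $x=O(\log\rho)$, that is, $T=\Omega(\lambda/\log\rho)$. ∎
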